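# Nonlinear leaks and the number of causal pieces in spiking neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed depth $L$ and input dimension $N_0$, several models of single-spike neural networks are known to have only polynomially many causal pieces in the width $N$. The membrane dynamics of all these models is linear. We ask what happens for a nonlinear leak, and show that one jump or corner in the leak is enough to produce $N^{(1/2-o(1))(L-1)(N_0-1)\log_2N}$ causal pieces. Among neurons with step currents and piecewise affine leaks, polynomial growth therefore characterises the ReLU-type response model and the non-leaky integrate-and-fire model with exponential synapses. For step-function leaks, including the constant leak, we prove a matching upper bound. With two inputs, the maximal count is then, up to a polynomial factor, the $(L-1)$-th power of the number of partitions of $N$ into powers of two. The additional pieces are usable: with a constant leak and one hidden layer, the optimal error for approximating $x^2$ is $N^{-(1+o(1))\log_2N}$.

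## 1 Introduction

The causal pieces of a spiking neural network (SNN) are the sets of inputs that activate the same subnetwork [2]. Dold, Elbrächter and Petersen [1] bound their number in two ways. Lonesum matrices give a bound of order $e^{\mathcal O(N\log N)}$ for any neuron model. Hyperplane arrangements give a polynomial in $N$ for four particular models.

Two of those four models have continuous membrane potentials, and both are instances of the equation
$$\dot u(t)=\sum_{j:\,s_j\le t}w_j-F(u(t)),\tag{1}$$
with input spike times $s_j$, weights $w_j$ and leak $F$. The choice $F=0$ is the ReLU-type response model. The choice $F(u)=u/\tau$ gives $u(t)=\sum_{s_j\le t}\tau w_j(1-e^{-(t-s_j)/\tau})$, which is the non-leaky integrate-and-fire (nLIF) model with exponential synapses.

Which other leaks keep the number of causal pieces polynomial? Natural candidates are:

- the *constant leak* $\beta\operatorname{sgn}u$ with $\beta>0$, a discrete version of which is available in neuromorphic hardware [4];
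- the *rectifying leak*, which has different time constants above and below rest;
- the *saturating leak*, which clips $u/\tau$ to $[-\beta,\beta]$.

The constant leak looks especially harmless, since it leaves all spike times piecewise affine.

It turns out that none of them does. Fix $L\ge2$ and $N_0=d+1\ge2$. Let $\mathfrak M_F(N)$ be the largest number of causal pieces of a network with leak $F$, no delays, and widths $N_1,\dots,N_L\le N$. Logarithms are to base $2$. If $F$ has a jump or a corner below the threshold, however slight, then (Theorem 4.7)
$$\boxed{\ \log\mathfrak M_F(N)\ \ge\ (L-1)\Big(\tfrac d2\log^2N-d\log N\log\log N\Big)-\mathcal O(\log N).\ }$$
Thus the two models above are the only ones with a piecewise affine leak and polynomial growth (Corollary 6.3).

If $F$ is a step function, the leading term is exact (Theorem 6.2):
$$\boxed{\ \log\mathfrak M_F(N)\ \le\ (L-1)\Big(\tfrac d2\log^2N-\log N\log\log N\Big)+\mathcal O(\log N).\ }$$
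For two inputs, the second terms agree as well. The number $\operatorname{bp}(N)$ of partitions of $N$ into powers of two satisfies $\log\operatorname{bp}(N)=\frac12\log^2N-\log N\log\log N+\mathcal O(\log N)$ [5]. For the constant leak and $N_0=2$, we therefore obtain
$$\boxed{\ \mathfrak M_F(N)=\operatorname{bp}(N)^{L-1}\,N^{\pm\mathcal O(1)}.\ }$$
The same sequence governs the approximation error (Corollary 6.4).

| Leak below the threshold | Maximal number of causal pieces |
|---|---|
| Linear [1] | $N^{\mathcal O(1)}$ |
| Nonconstant step function | $N^{(\frac12+o(1))(L-1)d\log N}$ |
| Any leak with a jump or corner | at least $N^{(\frac12-o(1))(L-1)d\log N}$ |
| Arbitrary [1] | at most $e^{\mathcal O(N\log N)}$ |

**Table 1.** Growth in the width for fixed depth and input dimension.

The reason for this growth is that a nonlinear neuron composes one monotone map for each incoming spike. Its potential acts as a single register. The neuron can add a previously constructed function to the register, bend the result, and subtract the function again. This uses a little more than twice as many spikes, but multiplies the number of pieces by the number of bends. Conversely, monotonicity allows every event inside the neuron to be decided from two trajectories of half the length. Both recursions have about $\log N$ levels.

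Our lower bounds concern worst-case real weights, and we claim no robustness to noise. We leave open the second-order term for $d\ge2$, a matching upper bound for leaks that are not step functions, and the case of smooth nonlinear leaks.

## 2 Related work

Causal pieces and their connection to approximation errors are due to Dold and Petersen [2]. The closest results are those of [1] and of Singh, Montúfar and Kutyniok [3], who treat the ReLU-type model with positive weights. For fixed $N_0$ and $L$, the lower bounds in both papers are polynomial in $N$. In particular, the construction in [1, Appendix A.2] extracts one digit of each input per layer. Ours extracts about $\log N$ digits per layer, and does so inside individual neurons.

Growth of order $n^{\Theta(\log n)}$ is familiar from parametric shortest paths, where the upper bound is due to Gusfield and the lower bound to Carstensen; see [6]. We borrow Gusfield's idea of splitting at the midpoint. To handle $d$ parameters we combine it with a standard consequence of Helly's theorem [7, Section 8.1].

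Computing a value, using it and then undoing it is the basic device of reversible computation [8] and of register programs [9]. Here there is only one register, all operations on it are increasing, and a corner provides bends in only one direction. That leaky ReLU networks of width one build monotone piecewise affine maps kink by kink is used in [10, 11]. The expansion of $x^2$ in the appendix is a mixed-radix form of Yarotsky's [12].

## 3 Background

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. Implied constants in asymptotic statements about $N$ may depend on $F$, $N_0$ and $L$. The spike time of neuron $i$ in layer $\ell$ is $t^{(\ell)}_i$, and $t^{(0)}\in\mathbb R^{N_0}$ is the input. Weights are arbitrary real numbers.

**Definition 3.1 (Causal pieces [1]).** Let $\diamond\in\{<,\le\}$. The *causal set* of neuron $i$ in layer $\ell$ is $\{j:t_j^{(\ell-1)}\diamond t_i^{(\ell)}\}$ if the neuron fires, and is empty otherwise. The *causal subnetwork* records the causal set of every output neuron and, recursively, of every non-input neuron in a recorded set. The *number of causal pieces* $\mathfrak C_\diamond(\Phi)$ of a network $\Phi$ is the number of causal subnetworks that occur as the input varies.

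All our results hold for both choices of $\diamond$.

**Definition 3.2 (Leak).** Fix a threshold $\vartheta>0$. A *leak* is a nondecreasing function $F\colon\mathbb R\to\mathbb R$ with $F(0-)\le0\le F(0+)$ that is piecewise $C^2$. This means that it has finitely many breakpoints and extends to a $C^2$ function on the closure of each complementary interval. A point $a$ is a *jump* if $F(a-)\ne F(a+)$. It is a *corner* if it is not a jump and $F'(a-)\ne F'(a+)$.

**Definition 3.3 (Neuron with leak $F$).** Let $I(t)=\sum_{s_j\le t}w_j$. The potential vanishes before the first input spike and is the locally absolutely continuous solution of $\dot u\in I(t)-[F(u-),F(u+)]$. The spike time is $\inf\{t:u(t)=\vartheta\}$, with $\inf\emptyset=\infty$.

This is the usual reading of (1) at jumps. The solution exists and is unique because $u\mapsto[F(u-),F(u+)]$ is maximal monotone [13]. We continue it past the threshold when convenient. Monotonicity of $F$ gives, for solutions with currents $I,\tilde I$ and for $t\ge t_0$,
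$$|u(t)-\tilde u(t)|\le|u(t_0)-\tilde u(t_0)|+\int_{t_0}^t|I-\tilde I|.\tag{2}$$

Let $\varphi_I^\Delta(v)$ be the potential reached from $v$ after time $\Delta$ under a constant current $I$. It is continuous in $(\Delta,v)$, monotone in $\Delta$, and nondecreasing in $v$. From $v<\vartheta$, the threshold is reached if and only if $I>F(\vartheta-)$, and this takes time
$$H(v,I)=\int_v^\vartheta\frac{du}{I-F(u)}.\tag{3}$$
The function $H$ is continuous. Since $F$ is Lipschitz just below $\vartheta$, the value $H(v,I)$ decreases from $\infty$ to $0$ as $I$ ranges over $(F(\vartheta-),\infty)$. In particular, a neuron with a single nonzero weight can repeat a spike after any prescribed positive time. We call such a neuron a *repeater*.

## 4 Lower bound for general leaks with a jump or corner

In this section, $a<\vartheta$ is a jump or corner of $F$. Set $\kappa=0$ for a jump and $\kappa=\operatorname{sgn}(F'(a+)-F'(a-))$ for a corner. Define
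$$q_\pm(x)=\kappa x^2\pm x/2,\qquad X=[-\tfrac14,\tfrac14].$$
The quadratic term will compensate for the fact that a corner bends in one direction only. We first extract digits with an abstract register. We then implement the register by a neuron, and finally stack layers.

### 4.1 Extracting digits with one register

**Definition 4.1 (Chain).** A *chain* $C(x,z)$ is a finite composition of the following maps of a register $z\in\mathbb R$, where $x\in\mathbb R$ is a parameter:

- **(A)** $z\mapsto\alpha z+\alpha'$, with $\alpha>0$;
- **(I)** $z\mapsto z+q_+(x)$ or $z\mapsto z+q_-(x)$;
- **(K)** $z\mapsto z+\nu z_+$, with $\nu>-1$, $\nu\ne0$ and $\kappa\nu\le0$.

Its *length* is the number of steps of types (I) and (K).

The next lemma is the operation of adding, bending and subtracting.

**Lemma 4.2 (Composition).** *Let $g\colon\mathbb R\to\mathbb R$ be continuous and piecewise affine with $r$ kinks, and let $\kappa g$ be concave. For all small $\sigma>0$, the map $G_\sigma(z)=z+2\sigma^2g(2z/\sigma)$ is a chain of length $r$, and*
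$$\frac{G_\sigma\big(2\sigma^2z+q_+(\sigma y)\big)+q_-(\sigma y)}{2\sigma^2}=z+\kappa y^2+g\big(y+4\sigma z+2\kappa\sigma y^2\big).\tag{4}$$

*Proof.* For small $\sigma$, all slopes of $G_\sigma$ are positive. At each kink, the ratio of the right slope to the left slope is $1+\nu$ with $\kappa\nu\le0$. We create the kinks one at a time, by shifting the current image of the kink to $0$ and applying (K). The result differs from $G_\sigma$ by one step (A). Identity (4) follows by substitution. ∎

Put $D_K=[2]\times[4]\times\dots\times[2^K]$ and $\lambda_K=(2K+1)2^K$. Then $|D_K|=2^{K(K+1)/2}$ and $\lambda_K=2\lambda_{K-1}+2^{K+1}$.

**Lemma 4.3 (Digits).** *Let $K\ge0$ and $Z,\varepsilon>0$. There exist a map $e\colon D_K\times X\to X$, chains $C^\pm$ of length at most $\lambda_K$, and chains $R_k$ of length at most $\lambda_{k-1}$ for $k\in[K]$, with the following property. For all $(m,\xi)\in D_K\times X$, $x=e(m,\xi)$ and $|z|\le Z$,*
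$$|C^\pm(x,z)-z-q_\pm(\xi)|\le\varepsilon,\qquad|R_k(x,0)-m_k|\le\tfrac13 .$$

*Proof.* For $K=0$, take $x=\xi$ and single steps (I).

Let $K\ge1$. For $j\in[2^K]$, the function $l^\pm_j(y)=q_\pm(y-j)-\kappa y^2$ is affine. We claim that there are functions $g_\pm$ as in Lemma 4.2, with at most $2^{K+1}$ kinks, such that $g_\pm=l^\pm_j$ on $j+X$ for every $j$. For $\kappa=0$, interpolate affinely between these disjoint intervals. For $\kappa\neq0$, define $\kappa g_\pm=\min_j\kappa l_j^\pm$ and observe that
$$\kappa l^\pm_j(y)=(y-j\pm\kappa/4)^2-\tfrac1{16}-y^2 .$$
If $y\in j+X$, then $j$ is an integer nearest to $y\pm\kappa/4$, so it attains the minimum. This proves the claim. In both cases,
$$\kappa y^2+g_\pm(y)=q_\pm(\xi)\qquad\text{for }y=m_K+\xi,\quad m_K\in[2^K],\quad\xi\in X.$$

Fix $\sigma$ so small that Lemma 4.2 applies to $g_\pm$ and that the following hold for all these $y$ and all $|z|\le Z$:

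- $\sigma y\in X$ and $2\sigma y^2\le\frac1{24}$;
- the right side of (4), with $g=g_\pm$, is within $\varepsilon/2$ of $z+q_\pm(\xi)$.

Apply the induction hypothesis with constants $\tilde Z,\tilde\varepsilon$ to obtain $\tilde e$, $\tilde C^\pm$ and $R_1,\dots,R_{K-1}$. Set
$$e(m,\xi)=\tilde e\big((m_1,\dots,m_{K-1}),\,\sigma(m_K+\xi)\big).$$
Define $C^\pm$ by the left side of (4) with $g=g_\pm$, using $\tilde C^+$ to add $q_+(\sigma y)$ and $\tilde C^-$ to add $q_-(\sigma y)$. Its length is at most $2\lambda_{K-1}+2^{K+1}=\lambda_K$. Since $\sigma$ is fixed, the intermediate values are bounded and $G_\sigma$ is Lipschitz. For large $\tilde Z$ and small $\tilde\varepsilon$, the additional error is therefore at most $\varepsilon/2$.

Finally, set $R_K=(2/\sigma)\tilde C^+$. We have $(2/\sigma)q_+(\sigma y)=y+2\kappa\sigma y^2$. If $\tilde\varepsilon\le\sigma/48$, it follows that $|R_K(x,0)-m_K|\le\frac14+\frac1{24}+\frac1{24}=\frac13$. ∎

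### 4.2 Running a chain in one neuron

The point $a$ supplies the steps (K).

**Lemma 4.4 (Kinks).** *For every $\nu$ allowed in (K), there are $I\in\mathbb R$ and $\Delta,\mu_0>0$ such that $\varphi_I^\Delta(a)<\vartheta$ and*
$$\varphi_I^\Delta(a+h)=\varphi_I^\Delta(a)+\mu_0(h+\nu h_+)+o(h)\qquad(h\to0).$$

*Proof.* At a corner, take $I=F(a)$. Then $a$ is an equilibrium, and the one-sided derivatives of $\varphi^\Delta_I$ at $a$ are $e^{-F'(a\pm)\Delta}$. Since $\kappa\nu<0$, their ratio equals $1+\nu$ for some $\Delta>0$.

At a jump, take $I=F(a+)+(F(a+)-F(a-))/\nu$. The velocities $I-F(a\pm)$ have the same nonzero sign, and $(I-F(a-))/(I-F(a+))=1+\nu$. Choose $\Delta$ so small that $\psi(t)=\varphi_I^t(a)$ meets neither $\vartheta$ nor another breakpoint for $t\le2\Delta$. For small $h$,
$$\varphi_I^\Delta(a+h)=\psi\Big(\Delta+\int_a^{a+h}\frac{du}{I-F(u)}\Big).$$
The one-sided derivatives are thus $\psi'(\Delta)/(I-F(a\pm))$. They are positive and have ratio $1+\nu$. ∎

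The following definition describes what one layer hands to the next.

**Definition 4.5 (Code and request).** A *code* is a family $(\chi_c)_{c\ge1}$ of $C^2$ functions on $X$ with $\chi_c(0)=c$ and $\chi_c'(0)\ne0$. A *request* is a finite list of *clock spikes*, at fixed times $c\ge1$, and *data spikes*, at times $\chi_c(\xi)$.

Let $\Lambda(p)=\int_0^p(1+F'(\vartheta-)s)^{-1}ds$. This is a smooth, $1$-Lipschitz bijection of $[0,\infty)$ with $\Lambda'>0$.

**Lemma 4.6 (Realisation).** *For every chain $C$ of length $n$, there is $T\ge1$ with the following property. Fix a code, a bounded set $Y\subset\mathbb R$, finitely many offsets $\omega>\sup_{x\in Y}C(x,0)$, and $\varepsilon>0$. For every sufficiently small $\eta>0$, there are*

- *a request with at most $8n+2$ spikes,*
- *a tolerance $\rho>0$, and*
- *for each $\omega$, a weight vector,*

*such that the following holds for all $x\in Y$. If the requested spikes arrive with $\xi=\eta x$ and timing errors at most $\rho$, then the neuron belonging to $\omega$ fires within $\varepsilon$ of*
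$$T+\Lambda\big(\omega-C(x,0)\big).$$

*Proof.* We first use exact timings and allow *kicks*, which are instantaneous shifts of the potential by amounts independent of $x$. Clock spikes let us change the current arbitrarily at fixed times.

Starting at time $1$ with $z=0$, we process the steps of $C$ in consecutive time slots. After each step, the potential will be
$$u=p+\mu\eta^3z+o(\eta^3)\qquad(\eta\to0),\tag{5}$$
uniformly in $x\in Y$. Here $z$ is the current value of the register, and $p<\vartheta$ and $\mu>0$ do not depend on $x$ or $\eta$. Initially $p=0$ and $\mu=1$. A kick moves the baseline $p$ wherever we wish.

*Steps (A).* Replace $\mu$ by $\mu/\alpha$, and kick by $(\mu/\alpha)\eta^3\alpha'$. This takes no time.

*Steps (K).* Move the baseline to $a$, and apply the current from Lemma 4.4 during a slot of duration $\Delta$.

*Steps (I).* Use two slots of duration $2$, with midpoints $c_1,c_2$. At the start of slot $i$, move the baseline to a point $p_i<\vartheta$ that is not a breakpoint, and set the current to $F(p_i)$. Write $\gamma_i=F'(p_i)$. During the slot, the neuron receives a clock spike at $c_i$ with weight $w_i=\mathcal O(\eta)$ and a data spike at $\chi_{c_i}(\xi)$ with weight $-w_i$.

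These two spikes are $\mathcal O(\eta)$ apart. By (2), the deviation $v=u-p_i$ is $\mathcal O(\eta^2)$ throughout both slots, so
$$\dot v=-\gamma_iv+w_i\big(\mathbf 1_{t\ge c_i}-\mathbf 1_{t\ge\chi_{c_i}(\xi)}\big)+\mathcal O(\eta^4).$$
Slot $i$ therefore maps $v$ to $e^{-2\gamma_i}v+w_ie^{-\gamma_i}h_i(\xi)+\mathcal O(\eta^4)$, where
$$h_i(\xi)=\int_0^{\chi_{c_i}(\xi)-c_i}e^{\gamma_is}\,ds .$$
Together, the two slots map $v$ to
$$e^{-2\gamma_1-2\gamma_2}\big(v+\tilde w_1h_1(\xi)+\tilde w_2h_2(\xi)\big)+\mathcal O(\eta^4),$$
where $\tilde w_i$ is a fixed positive multiple of $w_i$. To maintain (5), we need
$$\tilde w_1h_1(\eta x)+\tilde w_2h_2(\eta x)=\mu\eta^3q_\pm(x)+o(\eta^3).\tag{6}$$
We have $h_i(0)=0$ and
$$\mathbf h_i:=\big(h_i'(0),\,h_i''(0)\big)=\big(\chi_{c_i}'(0),\ \chi_{c_i}''(0)+\gamma_i\chi_{c_i}'(0)^2\big).$$

If $\kappa=0$, then (6) holds with $\tilde w_1=\pm\mu\eta^2/(2h_1'(0))$ and $\tilde w_2=0$.

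If $\kappa\ne0$, we may place $p_2$ close to $a$ on either side, which gives two different values of $\gamma_2$. The two resulting vectors $\mathbf h_2$ have the same nonzero first coordinate and different second coordinates. At least one of them is therefore linearly independent of $\mathbf h_1$. With this choice, the system $\tilde w_1\mathbf h_1+\tilde w_2\mathbf h_2=\mu\eta\,(\pm\eta/2,\,2\kappa)$ has a solution of size $\mathcal O(\eta)$. Taylor's theorem gives (6).

*Output.* Let $T$ be the time at which the last step ends. It depends only on $C$. Put $\delta=\mu\eta^3$. At time $T$, kick the potential to $\vartheta-\delta(\omega-C(x,0))+o(\delta)$, and set the current to $F(\vartheta-)+\delta$. By (3),
$$H\big(\vartheta-\delta p',\,F(\vartheta-)+\delta\big)=\int_0^{p'}\frac{\delta\,ds}{\delta+F(\vartheta-)-F(\vartheta-\delta s)}\longrightarrow\Lambda(p')$$
as $\delta\to0$, locally uniformly in $p'>0$. For small $\eta$, the neuron thus fires within $\varepsilon/2$ of the required time. Fix such an $\eta$. Up to and including the last kick, the potential stays below $\vartheta$ by a margin independent of $x$.

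*Removing the idealisations.* Merge simultaneous kicks. Replace each kick of size $\zeta$ by an additional current $\zeta/\varepsilon'$ of duration $\varepsilon'$. By (2), the potentials are bounded independently of $\varepsilon'$. During each such pulse, the leak and the other currents therefore contribute $\mathcal O(\varepsilon')$. Between pulses, errors do not grow, again by (2). Hence the potential is within $\mathcal O(\varepsilon')$ of the ideal one outside the pulses. During a pulse, it is within $\mathcal O(\varepsilon')$ of the segment traversed by the kick.

Once $\varepsilon'$ is fixed, timing errors change the potential by at most $\rho\sum_j|w_j|$. For small $\varepsilon'$ and then small $\rho$, the neuron does not fire before the current has taken its final value. Continuity of $H$ gives the required accuracy.

There are at most $2n$ slots, each with at most four spikes, and the last pulse needs two more. The offset $\omega$ affects only the weights of these last two spikes. ∎

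### 4.3 General lower bound

**Theorem 4.7 (Lower bound).** *Let $F$ be a leak with a jump or corner below $\vartheta$, and let $d,K\ge1$ and $L\ge2$. There is a network $\Phi$ with $d+1$ inputs, depth $L$ and widths at most $21d(2K+1)2^K$ such that*
$$\mathfrak C_\diamond(\Phi)\ge2^{(L-1)dK(K+1)/2}.$$
*Consequently,*
$$\log\mathfrak M_F(N)\ge(L-1)\,d\,\big(\tfrac12\log^2N-\log N\log\log N\big)-\mathcal O(\log N).$$

*Proof.* Requests may now contain data spikes $\chi_c(\xi_r)$ for any coordinate $r\in[d]$. Put $S=20d\lambda_K$. We prove the following by induction on $\ell\ge1$.

> There is a code with the following property. For every request with at most $S$ spikes and every $\rho>0$, there are a network of depth $\ell$ and widths at most $21d\lambda_K$, a time origin, and a map $\iota\colon(D_K^d)^{\ell-1}\times X^d\to\mathbb R^{d+1}$ such that, on the inputs $\iota(\mathbf m,\xi)$:
>
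> (a) layer $\ell$ produces the requested spikes, measured from the origin, with errors at most $\rho$;
>
> (b) all neurons of layer $\ell$ fire before some fixed time;
>
> (c) inputs with different $\mathbf m$ have different causal subnetworks.

*First layer.* The inputs are $(0,\,b_0+\varepsilon_0\xi_1,\dots,b_0+\varepsilon_0\xi_d)$, with $b_0,\varepsilon_0>0$ chosen as follows. Let $w_0>F(\vartheta-)$ and $u_0(t)=\varphi_{w_0}^t(0)$, and take $T_0=H(0,w_0)$ as the origin. We require that $b_0+\varepsilon_0X\subset(0,T_0)$ and that $u_0$ avoids the breakpoints on this interval.

A data neuron for coordinate $r$ gives weight $w_0$ to the first input. It gives weight $I-w_0$ to the input $b=b_0+\varepsilon_0\xi_r$, where $F(\vartheta-)<I<w_0$. It fires at time $b+H(u_0(b),I)$. This is a $C^2$ function of $b$ with derivative
$$1-\frac{w_0-F(u_0(b))}{I-F(u_0(b))}\ne0 .$$
As $I$ varies, its value at $b_0$ covers $(T_0,\infty)$. These functions, minus $T_0$, provide a code. Clock spikes come from repeaters of the first input.

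*Induction step.* For layer $\ell\ge2$, we use the code
$$\chi_c(\xi)=\Lambda\big(\omega_c-q_+(\xi)\big)-\Lambda(1),\qquad\text{where }\Lambda(\omega_c)=c+\Lambda(1).$$
It is a code because $\omega_c>1$, $|q_+|<\frac14$ on $X$, and $q_+'(0)=\frac12$.

Let a request and $\rho$ be given. Apply Lemma 4.3 with $Z=1$ and $\varepsilon=\min(\rho/2,1/4)$, and let $Y$ be the range of $e$. We apply Lemma 4.6 several times, always with the code of layer $\ell-1$ and a common $\eta\le1$. Each application has its own presynaptic neurons, and all unmentioned weights are zero. Times are measured from the origin of layer $\ell-1$. The inputs will be
$$\iota\big((\mathbf m',m),\xi\big)=\iota'\Big(\mathbf m',\ \big(\eta\,e(m_r,\xi_r)\big)_{r\in[d]}\Big),\qquad m=(m_1,\dots,m_d)\in D_K^d,$$
where $\iota'$ is supplied by the induction hypothesis below. Layer $\ell$ consists of four kinds of neurons.

1. *Data neurons.* For each $r$, realise $C^+$ on coordinate $r$, with accuracy $\rho/2$ and the offsets $\omega_c$ of the requested data spikes. Let $T$ be the time belonging to $C^+$, and take $T+\Lambda(1)$ as the new origin. Since $\Lambda$ is $1$-Lipschitz, these neurons satisfy (a).

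2. *Clock neurons.* These are repeaters of a presynaptic clock spike at time $1$.

3. *Digit neurons.* For each $r\in[d]$ and $k\in[K]$, realise $R_k$ on coordinate $r$ with offset $2^k+1$. Let $T_k$ be the time belonging to $R_k$. Request additional presynaptic clock spikes at the times $T_k+\Lambda(2^k+\frac12-j)$ for $j\in[2^k]$. Recall that $R_k(x,0)$ is within $\frac13$ of the digit $m_{r,k}$. With sufficient accuracy and small timing errors, the $j$-th of these spikes strictly precedes the digit neuron if $j\ge m_{r,k}$, and strictly follows it otherwise. The causal set of the digit neuron thus determines $m_{r,k}$.

4. *One late neuron.* This is another repeater of the clock spike at time $1$. Its delay is fixed below.

The number of spikes requested from layer $\ell-1$ is at most
$$1+d\Big(8\lambda_K+2+\sum_{k=1}^K\big(8\lambda_{k-1}+2+2^k\big)\Big)\le S,$$
since $\sum_k\lambda_{k-1}\le\lambda_K$ and $3+2K+2^{K+1}\le4\lambda_K$. Apply the induction hypothesis to this request, with a tolerance smaller than $\rho$ and than all tolerances needed above. By (b), we can let the late neuron fire after all neurons of layer $\ell-1$.

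Layer $\ell$ has at most $S+dK+1\le21d\lambda_K$ neurons and satisfies (a) and (b). The causal set of the late neuron is all of layer $\ell-1$. The new causal subnetwork therefore contains the previous one, which determines $\mathbf m'$. The digit neurons determine $m$. This proves (c) and completes the induction.

For $\ell=L$, property (c) gives $|D_K|^{d(L-1)}$ causal pieces. The largest $K$ with $21d\lambda_K\le N$ is $\log N-\log\log N+\mathcal O(1)$, which yields the last assertion. ∎

## 5 Derivation of the halving upper bound

We now count the cases that can arise when monotone piecewise affine maps, depending on $d$ parameters, are composed. The *overlay* of several partitions of a set is the partition into the nonempty intersections of their cells. Our first tool is the lexicographic argument from the proof of the fractional Helly theorem [7].

**Lemma 5.1 (Overlays).** *Let $\mathcal Q_1,\dots,\mathcal Q_M$, with $M\ge d$, be finite partitions of $P\subseteq\mathbb R^d$ into convex sets. Their overlay has at most*
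$$\sum_{J\subseteq[M],\ |J|=d}\big|\operatorname{overlay}(\mathcal Q_i:i\in J)\big|$$
*cells.*

*Proof.* Choose one point in every cell of the full overlay. For $Q\in\mathcal Q_i$, let $\hat Q\subseteq Q$ be the convex hull of the chosen points in $Q$.

Consider a cell $Q_1\cap\dots\cap Q_M$, and let $p$ be the lexicographic minimum of the nonempty compact set $\bigcap_i\hat Q_i$. The sets $\hat Q_i$ and the convex set $\{x:x<_{\rm lex}p\}$ have empty intersection. By Helly's theorem, so do some $d+1$ of them, and the last set must be among these. Hence $p$ is the lexicographic minimum of $\bigcap_{i\in J}\hat Q_i$ for some $J$ of size $d$. The pair $(J,(Q_i)_{i\in J})$ determines $p$, and $p$ determines the cell. ∎

The next definition expresses that an inequality can be pulled back through a map. We cannot simply use inverses, since a potential may come to rest at a jump of the leak.

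**Definition 5.2 (Links and orbits).** Fix $h\ge1$ and a convex set $P\subseteq\mathbb R^d$. A map $f\colon P\times\mathbb R\to\mathbb R$ is *$h$-affine* if it comes with affine functions $b_1,\dots,b_h$ such that $f$ is affine on each set on which the truth values of the inequalities $v\le b_r(x)$ are fixed. It is an *$h$-link* if, in addition, there is an $h$-affine map $f^*$ with
$$f(x,v)+c\le0\iff v+f^*(x,c)\le0\qquad\text{for all }x\in P,\ v,c\in\mathbb R.\tag{7}$$

An *orbit of length $n$* consists of an affine function $v_0$ and the functions $v_k(x)=f_k(x,v_{k-1}(x))$, where $f_1,\dots,f_n$ are $h$-links. Its *tests at step $k$* are the $h$ inequalities $v_{k-1}(x)\le b_{k,r}(x)$ belonging to $f_k$. Its *cells* are the classes of points of $P$ on which all tests have the same outcomes.

Condition (7) is symmetric, so $f^*$ is also an $h$-link. Induction on the length shows that the cells of an orbit are convex and that every $v_k$ is affine on each cell.

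**Theorem 5.3 (Halving).** *Let $V(n)$ be the largest number of cells in the overlay of $d$ orbits of length at most $n$. For $n\ge1$, put $J=\lfloor\log n\rfloor+1$ and $A=(8dh)^d$. Then*
$$V(n)\le\frac{(2A)^J\,2^{dJ(J+1)/2}}{J!}.$$
*In particular, $\log V(n)\le\frac d2\log^2n-\log n\log\log n+\mathcal O_{d,h}(\log n)$.*

*Proof.* We have $V(0)=1$. Consider $d$ orbits, extended by identity links to length exactly $n$.

Take a test $v_{k-1}\le b$ at step $k$ of one of them. Set $i=\lfloor k/2\rfloor$ and $j=k-1-i\le\lfloor k/2\rfloor$. Define a backward orbit by
$$c_0=-b,\qquad c_s(x)=f^*_{k-s}(x,c_{s-1}(x))\quad(s\in[j]).$$
Applying (7) $j$ times shows that the test is equivalent to $v_i+c_j\le0$. Overlay the two orbits $(v_0,\dots,v_i)$ and $(c_0,\dots,c_j)$. On each resulting cell, $v_i+c_j$ is affine. Splitting the cells by this inequality gives a partition of $P$ into convex sets that decides the test.

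We obtain one such partition for each of the $dhn$ tests. Their overlay refines the overlay we want to count, and we apply Lemma 5.1 to it.

Consider $d$ tests whose largest step is $k$. There are at most $dh(dhk)^{d-1}$ such sets of tests. They involve $2d$ orbits of length at most $\lfloor k/2\rfloor$. By Lemma 5.1 again, the overlay of these orbits has at most $\binom{2d}dV(\lfloor k/2\rfloor)$ cells. The $d$ tests split each cell into at most $2^d$ parts. Hence
$$V(n)\le A\sum_{k=1}^nk^{d-1}\,V(\lfloor k/2\rfloor).$$

Iterating bounds $V(n)$ by the sum of $\prod_iAk_i^{d-1}$ over all sequences of positive integers with $k_1\le n$, $k_{i+1}\le k_i/2$ and last entry $1$. Such a sequence has at most $J$ entries, and $k_i<2^{J+1-i}$. Each summand is therefore at most $A^J2^{(d-1)J(J+1)/2}$.

To count the sequences, pad them with zeros and set $e_i=k_i-2k_{i+1}\ge0$ for $i\in[J]$. The vector $e$ determines the sequence, and $\sum_i2^{i-1}e_i=k_1<2^J$. In other words, $e$ is a partition of $k_1$ into powers of two. The disjoint cubes $e+[0,1)^J$ lie in the simplex $\{y\ge0:\sum_i2^{i-1}y_i\le2^{J+1}\}$, whose volume is $2^J2^{J(J+1)/2}/J!$. Multiplying the two estimates proves the bound. ∎

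## 6 Bounds for specific neuron models

### 6.1 Step leaks

We first check that a step leak produces links.

**Lemma 6.1.** *Let the leak $F$ be a step function. There is an $h$, depending only on $F$, with the following property. For every $I$, the half-line $[0,\infty)$ splits into at most $h$ intervals, possibly singletons, on each of which $(\Delta,v)\mapsto\varphi_I^\Delta(v)$ is an $h$-link.*

*Proof.* The jumps divide $\mathbb R$ into finitely many points and open intervals. A trajectory has constant velocity in each open interval. At a jump, it either passes through immediately or stops for good.

Fix the part containing $v$ and the part containing $\varphi_I^\Delta(v)$. The time needed to reach the latter part is then affine in $v$. Hence $\varphi_I^\Delta(v)$ is affine in $(\Delta,v)$, and the corresponding set of pairs $(\Delta,v)$ is described by a bounded number of affine inequalities.

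Collect the boundary lines of all these sets, together with the line $v=0$. Cut the $\Delta$-axis at the vertical lines and at the abscissae of all intersection points, keeping the cut points as singletons. Over each resulting interval, the distinct nonvertical lines are graphs of affine functions $b_1<\dots<b_r$. They bound strips numbered $0,\dots,r$. By continuity, on the closed strip $s$ we have
$$\varphi_I^\Delta(v)=\alpha_sv+\beta_s(\Delta),$$
with $\beta_s$ affine. Monotonicity gives $\alpha_s\ge0$, and bounded velocity gives $\alpha_0=\alpha_r=1$.

The functions $y_s(\Delta)=\varphi_I^\Delta(b_s(\Delta))$ are affine and nondecreasing in $s$. Put $y_0=-\infty$ and $y_{r+1}=\infty$. If $y_s\le-c<y_{s+1}$, then $\alpha_s>0$ and
$$\varphi_I^\Delta(v)+c\le0\iff v+\frac{c+\beta_s(\Delta)}{\alpha_s}\le0 .$$
The index $s$ is determined by the inequalities $c\le-y_1(\Delta),\dots,c\le-y_r(\Delta)$. This gives the map $f^*$ in (7). All counts above are bounded in terms of the number of jumps. ∎

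**Theorem 6.2 (Step leaks).** *Let the leak $F$ be a step function, and consider a network with $d+1$ inputs, depth $L$ and widths at most $N$. Its input space has a partition into $U$ convex sets, where*
$$\log U\le(L-1)\Big(\tfrac d2\log^2N-\log N\log\log N\Big)+\mathcal O(\log N),$$
*such that on each set all causal sets are constant and every spike time is affine or identically infinite. If $F$ has a jump below $\vartheta$, then*
$$\mathfrak M_F(N)=N^{(\frac12+o(1))(L-1)d\log N},$$
*and for $d=1$ we have $\mathfrak M_F(N)=\operatorname{bp}(N)^{L-1}N^{\pm\mathcal O(1)}$.*

*Proof.* Shifting all inputs shifts all spikes, so we may fix the first input at $0$ and work in $\mathbb R^d$. We refine a partition layer by layer. We will repeatedly cut by the signs of $\mathcal O(N^2)$ affine functions. By [1, Lemma 5.6], $M$ affine functions on $\mathbb R^d$ have at most $\sum_{j\le d}2^j\binom Mj$ sign patterns, so each such cut costs a factor $N^{\mathcal O(1)}$.

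Let $P$ be a convex set on which the assertion holds for all layers before $\ell$. If layer $\ell-1$ is silent on $P$, there is nothing to do. Otherwise, we refine $P$ in four steps.

1. Fix the weak order of the finite presynaptic spike times, and list them as $s_1\le\dots\le s_n$. The current $I_{i,k}$ of neuron $i$ after the $k$-th spike is now fixed.

2. For all $i$ and $k$, fix the interval of Lemma 6.1, applied to $I_{i,k}$, that contains $s_{k+1}-s_k$. These gaps are affine in the input. Hence $0=u_i(s_1),u_i(s_2),\dots,u_i(s_n)$ is an orbit of length less than $N_{\ell-1}$.

3. Overlay these $N_\ell$ orbits. By Lemma 5.1, or directly if $N_\ell<d$, this gives at most $N^dV(N_{\ell-1})$ cells. On each of them, all $u_i(s_k)$ are affine.

4. Fix the position of every $u_i(s_k)$ relative to $\vartheta$ and to the jumps of $F$.

For neuron $i$, let $k$ be maximal with $u_i(s_1),\dots,u_i(s_k)<\vartheta$. Recall that the potential is monotone between arrivals. If $k=n$ and $I_{i,n}\le F(\vartheta-)$, the neuron is silent. Otherwise, it fires at $s_k+H(u_i(s_k),I_{i,k})$, which is affine by (3) and step 4. A last cut, comparing these times with $s_1,\dots,s_n$, fixes the causal sets.

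Layer $\ell$ thus costs a factor $N^{\mathcal O(1)}V(N_{\ell-1})$. Since $V(N_0)$ is a constant, Theorem 5.3 gives the bound on $U$. The remaining statements follow from Theorem 4.7 and the asymptotics of $\operatorname{bp}(N)$ stated in the introduction. ∎

### 6.2 Piecewise affine leaks

**Corollary 6.3 (Dichotomy).** *Let $F$ be a piecewise affine leak, not necessarily continuous, and fix $N_0,L\ge2$. Then $\mathfrak M_F(N)$ is polynomially bounded if and only if $F(u)=\gamma u$ on $(-\infty,\vartheta)$ for some $\gamma\ge0$.*

*Proof.* If $F$ has a jump or corner below $\vartheta$, Theorem 4.7 applies. Otherwise, $F$ is affine below $\vartheta$ and vanishes at $0$. The neuron is then of ReLU type if $\gamma=0$, and an nLIF neuron with exponential synapses if $\gamma>0$. Both models have $\mathcal O(N^{(4L-3)d})$ causal pieces by [1, Theorems 6.1 and 6.2, Remark 6.3]. ∎

### 6.3 Approximation with a constant leak

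An output that is affine on each of $U$ intervals cannot approximate $x^2$ with error of smaller order than $U^{-2}$; this is the principle behind [2, Theorem 1]. Without a leak, the partitions of [1] therefore allow only polynomial rates at any fixed depth. With a constant leak, one hidden layer is enough for a superpolynomial rate.

**Corollary 6.4.** *Let $F=\beta\operatorname{sgn}$ with $\beta>0$. Let $E(N)$ be the infimum of*
$$\sup_{x\in[0,1]}\big|\Phi(0,x)-T-x^2\big|$$
*over all latencies $T\in\mathbb R$ and all networks $\Phi$ with widths $(2,N,1)$. Then*
$$E(N)=\operatorname{bp}(N)^{-2}N^{\pm\mathcal O(1)}=N^{-(1+o(1))\log N}.$$

The proof is given in Appendix A.

## A Appendix: proof of Corollary 6.4

**Lower bound on the error.** By Theorem 6.2, the interval $[0,1]$ splits into $U\le\operatorname{bp}(N)N^{\mathcal O(1)}$ intervals on which the output is affine or infinite. One of them has length at least $1/U$. On it, the uniform distance from $x^2$ to any affine function is at least $1/(8U^2)$.

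**Upper bound on the error.** Here $\kappa=0$ and $\Lambda$ is the identity. Call a continuous function $f$ on $[0,1]$ *$n$-addable* if, for every $Z$, chains of length at most $n$ approximate $z+f(x)$ arbitrarily well, uniformly on $[0,1]\times[-Z,Z]$. We use four rules:

- The functions $\pm x$ are $1$-addable.
- Positive multiples of an $n$-addable function are $n$-addable.
- The sum of an $n$-addable and an $n'$-addable function is $(n+n')$-addable.
- If $f$ and $-f$ are $n$-addable, and $g$ is continuous and piecewise affine with $r$ kinks, then $g\circ f$ is $(2n+r)$-addable.

The first three follow by rescaling the register and concatenating chains. The last follows from (4) with $y=f(x)$ and $\sigma\to0$.

Let $Z_k\colon[0,1]\to[0,1]$ be the zigzag function that alternates between $0$ and $1$ at the multiples of $2^{-k}$. Set $y_0=x$ and $y_k=Z_k(y_{k-1})$. By induction, $\pm y_k$ are $\lambda_k$-addable.

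Let $\pi(y)=y(1-y)$, and let $\pi_k$ be its piecewise affine interpolant at the multiples of $2^{-k}$. Then $\pi=\pi_k+4^{-k}\,\pi\circ Z_k$. Iterating gives
$$-x^2=-x+\sum_{k=1}^K2^{-k(k-1)}\pi_k(y_{k-1})+2^{-K(K+1)}\pi(y_K).$$
The $k$-th summand is $\lambda_k$-addable, and $0\le\pi\le\frac14$. Hence there is a chain $C$ of length at most $2\lambda_K$ with $|C(x,0)+x^2|\le\frac12\,2^{-K(K+1)}$ on $[0,1]$.

Apply Lemma 4.6 with the code $\chi_c(\xi)=c+\xi$, the set $Y=[0,1]$, the offset $\omega=1$, accuracy $\frac12\,2^{-K(K+1)}$, and some $\eta<1$. The output neuron then fires within $2^{-K(K+1)}$ of $T+1+x^2$. It needs at most $16\lambda_K+2$ presynaptic spikes, at times $c$ or $c+\eta x$ with $c\ge1$.

Repeaters supply the spikes at times $c$. For the others, take a hidden neuron with weights $\beta+(1-\eta)\vartheta/c$ and $\eta\vartheta/c$ on the inputs $0$ and $x$. Its potential for $t\ge0$ is
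$$\frac\vartheta c\big((1-\eta)t+\eta(t-x)_+\big),$$
so it fires exactly at $c+\eta x$.

Choosing the largest $K$ with $16\lambda_K+2\le N$ gives $E(N)\le2^{-K(K+1)}\le\operatorname{bp}(N)^{-2}N^{\mathcal O(1)}$. ∎
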